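# Short proofs about forgetting and introducing variables in Horn formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

New variables may shorten a formula. Liberatore proved that finding the shortest definite Horn formula obtainable this way is NP-hard, even from a minimal, single-head, acyclic definite Horn formula. His proof brings an arbitrary solution into a normal form by a long case analysis. A count replaces it here. Every clause is labelled with the premises it cannot do without, and at most two clauses of each derivation need to be examined. The accompanying upper bounds also receive short proofs. For Horn formulae, forgetting and checking common equivalence take polynomial working space, and polynomial time in the single-head case. For single-head acyclic definite Horn formulae, the result of forgetting can be minimized without new variables in polynomial time.

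## 1 Introduction

A variable is forgotten when it is dropped from a formula without changing what the formula says about the others [LLM03]. Introducing a variable is the opposite operation, and may save space. The four clauses $wva\to p$, $wvb\to q$, $wvc\to r$, $wvd\to s$ have sixteen literal occurrences. Adding $wv\to x$ and writing $x$ for $wv$ in them leaves fifteen.

Liberatore [Lib20] studies both operations through common equivalence, the agreement of two formulae on their shared variables. His central results are about Horn formulae.

- **Forgetting** and checking common equivalence need only polynomial working space. They take polynomial time on single-head formulae, where no variable is the head of two clauses.
- **Minimizing without new variables** after forgetting takes polynomial time on single-head acyclic definite Horn formulae.
- **Minimizing with new variables** is NP-hard on the same formulae, when the result has to be definite Horn.

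The third result has the longest proof, and is the main subject of this article. Its difficulty is a lower bound on size. A new variable need not abbreviate a conjunction as $x$ does above: it may be the head of several clauses, lie on a cycle, or depend on heads of the original formula. The proof in [Lib20] rewrites an arbitrary solution until only abbreviations remain. It splits cases on the size and content of the first clause of a derivation, and then again on the clauses that follow.

No rewriting is necessary. Each clause is labelled with the original premises without which its body cannot be derived. In a derivation, the first clause whose label reaches two elements and the first whose label reaches three cannot be short. Clauses with different labels are different, so their sizes add up. The sum is the required bound.

The formula in the reduction is not new. It is Liberatore's, with one clause for each edge instead of two. Turning an edge into a triple by adding a fixed element goes back to the proof by Garey and Johnson for Ensemble Computation [GJ79]. Arpe and Manthey [AM09] study the approximability of that problem in terms of AND-circuits. In both, a solution consists of abbreviations by definition, so the difficulty above does not arise. The labels are akin to the bookkeeping in lower bounds for monotone circuits computing Boolean sums [Meh79]. Other work on new variables counts clauses rather than literals [BDMT10, KPS26]. The contribution here is the lower bound argument, which uses none of these results.

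The article is organized as follows. First, Section 3 gives a forgetting algorithm made of a loop and a graph search. Second, Section 4 shows when a single-head acyclic definite Horn formula is minimal. Third, Section 5 proves hardness. It depends only on the NP-hardness of vertex cover and, for the minimality of its instances, on Lemma 1. All proofs are collected in Appendix A.

## 2 Preliminaries

A formula $F$ is a finite set of non-tautological clauses. Its variables are $\mathit{Var}(F)$. Its size $\|F\|$ counts literal occurrences. It is *minimal* if no equivalent set of clauses has smaller size. An interpretation is identified with the set of variables it makes true.

A Horn clause is written $P\to h$. The *body* $P$ is a set of variables, and the *head* $h$ is a variable or $\bot$. The clause is *definite* if $h$ is a variable, in which case its size is $|P|+1$. A Horn formula is *single-head* if no variable is the head of two clauses. It is *acyclic* if its variables can be ordered so that the head of each definite clause comes after its whole body. Whether a Horn formula entails a clause is decidable in polynomial time [DG84].

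*Chaining* from a set of variables $S$ in a definite Horn formula $F$ repeats the following step as long as possible: take a clause whose body is in the current set and whose head is not, and add the head. That clause is *used*, and *derives* its head. Each variable in its body is in $S$ or was derived earlier. The final set $\mathrm{cl}_F(S)$ is the least model of $F$ containing $S$. Therefore, $h\in\mathrm{cl}_F(S)$ is the same as $F\models S\to h$.

**Definition 1** ([Lib20]). Formulae $A$ and $B$ are *common equivalent*, written $A\equiv\equiv B$, if they have the same consequences over $\mathit{Var}(A)\cap\mathit{Var}(B)$.

The consequences of $F$ over a set of variables $K$ are the formulae over $K$ that are true in all of
$$\mathrm{Mod}_K(F)=\{M\cap K\mid M\models F\}.$$
They determine this set, since any single interpretation of $K$ can be excluded by a clause. As a result, $A\equiv\equiv B$ means $\mathrm{Mod}_K(A)=\mathrm{Mod}_K(B)$, where $K$ is the set of shared variables.

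Similarly, a formula $F'$ over $K$ *expresses forgetting* the variables outside $K$ from $F$ if $\mathrm{Mod}_K(F')=\mathrm{Mod}_K(F)$. In [Lib20], $F'$ is then padded with a tautology so that it mentions all of $K$. The same can be done here.

## 3 Algorithm for Horn formulae

Let $F$ be Horn and let $K$ be the set of variables to keep. The other variables are *hidden*. As in [Lib20], they are replaced by the bodies of their clauses. The difference is that all choices are made before replacing anything.

A *selection* picks one clause with head $x$ for every hidden variable $x$ that has such a clause. It defines a graph, with an arc from $x$ to each variable in the body of the picked clause. Every variable counts as reachable from itself.

---

**forget**(Horn formula $F$, variables $K$)

1. for each selection, and each $P\to h\in F$ with $h\in K\cup\{\bot\}$:
   - (a) let $R$ be the set of variables of $K$ reachable from $P$ in the graph of the selection;
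   - (b) if $h\notin R$ and $F\models R\to h$, print $R\to h$.

---

Hiding $x$ in $\{a\to x,\ b\to x,\ xc\to d\}$ gives two selections, which print $ac\to d$ and $bc\to d$. Cycles need no special treatment. Hiding $x$ and $y$ in $\{x\to y,\ y\to x,\ x\to d\}$ produces the candidate $\emptyset\to d$, which the entailment test discards.

**Theorem 1.** *If $F$ is Horn, the clauses printed by* **forget**$(F,K)$ *express forgetting the variables outside $K$. The algorithm uses polynomial working space, and polynomial time if $F$ is single-head. Each of the properties of being definite, single-head and acyclic passes from $F$ to the output.*

Polynomial space alone is also achieved by enumerating the interpretations of $K$, as noted in [Lib22]. Enumerating selections gives the time bound as well, since a single-head formula has only one.

**Corollary 1.** *Common equivalence of two Horn formulae is decidable in polynomial space, and in polynomial time if both are single-head.*

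## 4 Minimization without new variables

A definite Horn formula $F$ is *reduced* if none of its clauses $P\to x$ has a variable $p\in P$ with $p\in\mathrm{cl}_F(P\setminus\{p\})$. Such a variable can be deleted from that body without changing the models. For example, $\{a\to b,\ ab\to c\}$ becomes $\{a\to b,\ a\to c\}$. In the single-head acyclic case, nothing else can be saved.

**Lemma 1.** *Every reduced, single-head, acyclic definite Horn formula is minimal.*

The tractability of acyclic minimization is due to Hammer and Kogan [HK95]. A direct proof of the lemma is included to keep the article self-contained. It uses the familiar observation that some clause must exclude each non-model [BCKK10].

**Corollary 2.** *Given a single-head acyclic definite Horn formula and a set of variables $K$, a smallest formula over $K$ that expresses forgetting the other variables is computable in polynomial time.*

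## 5 Minimization with new variables

**Definition 2.** An *encoding* of $A$ is a definite Horn formula $B$ such that $\mathit{Var}(A)\subseteq\mathit{Var}(B)$ and $A\equiv\equiv B$.

Let $H=(V,E)$ be a nonempty simple graph without isolated vertices. Its vertices are used as variables, along with a further variable $w$ and a variable $y_e$ for each edge. The *premises* are $U=V\cup\{w\}$. An edge $e=\{u,v\}$ has the triple $S_e=\{w,u,v\}$. The formula of the graph is
$$A_H=\{S_e\to y_e\mid e\in E\}.$$

Abbreviating $wv$ takes three literals, and shortens the clause of every edge at $v$ from four literals to three. This suggests a cost for every $C\subseteq V$:
$$\mathrm{cost}(C)=3|C|+\bigl|\{e\in E\mid e\cap C=\emptyset\}\bigr|.$$

**Lemma 2.** *For every $C\subseteq V$, the formula $A_H$ has a single-head acyclic encoding of size $3|E|+\mathrm{cost}(C)$.*

The question is whether some other encoding does better. Let $B$ be an arbitrary one. A variable $p$ *needs* a premise if all the other premises together do not suffice to derive it. The *label* of a clause collects the needs of its body:
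$$N(p)=\{t\in U\mid p\notin\mathrm{cl}_B(U\setminus\{t\})\},\qquad L(P\to h)=\bigcup_{p\in P}N(p).$$

For example, if $wv\to x$ is the only clause with head $x$, then $x$ needs $w$ and $v$, and $xu\to y_e$ is labelled $\{w,u,v\}$. If instead $B$ contains both $u\to x$ and $v\to x$, then $x$ needs nothing. Labels are defined whatever the shape of $B$, and do not depend on the derivation in which a clause is used.

**Lemma 3.** *In every encoding $B$ of $A_H$:*

1. *$N(t)\subseteq\{t\}$ for every premise $t$, and $N(y_e)=S_e$ for every edge $e$;*
2. *if a clause $c$ derives $h$ when chaining from $S\subseteq U$, then $N(h)\subseteq L(c)\subseteq S$.*

Chaining from $S_e$ starts from variables that need at most one premise each, and reaches one that needs three. Either a clause joins the three at once, or a clause joins two and a later one gathers all three. These are the two options priced by $\mathrm{cost}(C)$.

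**Lemma 4.** *For every encoding $B$ of $A_H$, some $C\subseteq V$ satisfies $\|B\|\ge 3|E|+\mathrm{cost}(C)$.*

The least size of an encoding of $A_H$ is therefore exactly $3|E|+\min_C\mathrm{cost}(C)$. Attaching two leaves to each vertex of a graph turns this minimum into vertex cover. The result is the hardness statement of [Lib20], with all its restrictions.

**Theorem 2.** *Given a minimal, single-head, acyclic definite Horn formula $A$ and an integer $m$, it is NP-hard to decide whether some definite Horn formula $B$ satisfies $\mathit{Var}(A)\subseteq\mathit{Var}(B)$, $A\equiv\equiv B$ and $\|B\|\le m$. The problem remains NP-hard if $B$ has to be single-head, acyclic, or both. All of this holds even if every clause of $A$ has four literals.*

**Corollary 3.** *Deciding whether a single-head definite Horn formula has a single-head encoding of size at most $m$ is NP-complete.*

## 6 Conclusions

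Two observations account for the brevity of the proofs.

- A lower bound does not require knowing what an optimal formula looks like. It requires finding clauses that are long enough, and not counting any twice. Labels do both.
- Chaining derives each variable at most once, so every derivation takes place within a single-head subformula. Fixing that subformula in advance turns forgetting into reachability, and no recursion invariant is needed.

The algorithm meets the same polynomial bounds as the recursive procedure of [Lib20], but is not claimed to be faster. That article also classifies the complexity of common equivalence, bounds the size of forgetting from below, and minimizes some cyclic formulae. These results are neither used nor reproved here.

Lemma 4 relies on chaining. Like the original hardness result, it leaves aside the case where the shortened formula may be non-Horn.

## A Proofs

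### A.1 Proofs of Section 3

**Proof of Theorem 1.** Let $F'$ be the set of printed clauses. They are over $K$ and entailed by $F$, so $\mathrm{Mod}_K(F)\subseteq\mathrm{Mod}_K(F')$.

Conversely, let $T\subseteq K$ satisfy $F'$. Chain from $T$ using only the clauses of $F$ whose head is a hidden variable. The result $M$ satisfies these clauses, and $M\cap K=T$. It remains to show that $M$ satisfies every other clause $P\to h$ of $F$.

Assume $P\subseteq M$. Take a selection that picks, for each derived variable, the clause that derived it. Let $R$ be the set computed from this selection and $P$. Arcs that start in $M$ end in $M$, so all variables reachable from $P$ are in $M$. In particular, $R\subseteq T$.

Every reachable variable is entailed by $F\cup R$. Those in $K$ belong to $R$. For the hidden ones this follows by induction on the order of derivation, since the body of the picked clause consists of reachable variables that are in $K$ or derived earlier. Hence $F\cup R$ entails all of $P$, and $F\models R\to h$. Either $h\in R$ or $R\to h$ is printed. In both cases $h$ is true in $T$, and so in $M$.

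The algorithm stores one selection at a time. For each selection and clause it performs a graph search and a Horn entailment test. This takes polynomial space, and polynomial time per selection.

A single-head formula has exactly one selection. Each of its clauses then yields at most one clause, with the same head, so the output is single-head. Definiteness is preserved because heads are. In an order witnessing acyclicity, arcs lead to earlier variables, so the same order works for the output. ∎

**Proof of Corollary 1.** Let $K=\mathit{Var}(A)\cap\mathit{Var}(B)$. By Theorem 1, $\mathrm{Mod}_K(B)\subseteq\mathrm{Mod}_K(A)$ holds exactly when $B$ entails every clause printed by **forget**$(A,K)$. Test each clause when it is printed, then discard it. Do the same with $A$ and $B$ exchanged. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 1.** Let $F$ be the formula and $F'$ an equivalent set of clauses. Fix an order of $\mathit{Var}(F)$ witnessing acyclicity. For $P\to x\in F$, let $M$ consist of the variables of $\mathrm{cl}_F(P)$ that precede $x$, together with all variables that follow $x$.

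Both $M$ and $M\cup\{x\}$ satisfy the clauses with a later head, since that head is true. They satisfy those with an earlier head, since $\mathrm{cl}_F(P)$ does. As $F$ is single-head, $M$ falsifies only $P\to x$, and $M\cup\{x\}$ is a model of $F$.

For $p\in P$, the set $M\setminus\{p\}$ is also a model. It could only falsify a clause $Q\to p$, and then $Q\subseteq\mathrm{cl}_F(P)$. The variables of $Q$ precede $p$, so deriving them does not involve $p$. This would give $p\in\mathrm{cl}_F(P\setminus\{p\})$, while $F$ is reduced.

Some clause $c_x\in F'$ is false in $M$. It becomes true when $x$ is added or any $p\in P$ is removed. It therefore contains all literals of $P\to x$. Moreover, $x$ is the last variable of $F$ occurring positively in $c_x$, since the later ones are true in $M$. Different heads $x$ thus give different clauses $c_x$, and $\|F'\|\ge\|F\|$. ∎

**Proof of Corollary 2.** Theorem 1 gives in polynomial time a single-head acyclic definite Horn formula expressing forgetting. Delete body variables one at a time, as described in Section 4, until it is reduced. This takes polynomial time and preserves its models and these three properties. The result is minimal by Lemma 1, and every formula over $K$ expressing the same forgetting is equivalent to it. ∎

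### A.3 Proofs of Section 5

**Proof of Lemma 2.** For each $v\in C$, add to $A_H$ the clause $wv\to x_v$, where $x_v$ is new. For each edge $e=\{u,v\}$ that meets $C$, choose an endpoint in $C$, say $v$, and replace $wuv\to y_e$ with $x_vu\to y_e$.

The result is single-head and acyclic, contains all variables of $A_H$, and has the stated size. It entails $A_H$. Every model of $A_H$ extends to a model of it by giving each $x_v$ the value of $w\wedge v$. The two formulae are therefore common equivalent. ∎

**Proof of Lemma 3.**

1. A premise $t$ belongs to $U\setminus\{t'\}$ for every other premise $t'$, so it does not need $t'$. The clause $(U\setminus\{t\})\to y_e$ is over the common variables. Hence $B$ entails it exactly when $A_H$ does, which is when $t\notin S_e$.

2. Let $P$ be the body of $c$ and $t$ a premise. If $t\notin L(c)$, then $\mathrm{cl}_B(U\setminus\{t\})$ contains $P$ and therefore $h$, so $t\notin N(h)$. If $t\notin S$, then $P\subseteq\mathrm{cl}_B(S)\subseteq\mathrm{cl}_B(U\setminus\{t\})$, so $t\notin L(c)$. ∎

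**Proof of Lemma 4.** Fix an edge $e$ and chain from $S_e$ in $B$. By common equivalence, $y_e$ is derived. By Lemma 3, the labels of all clauses used are subsets of $S_e$, and the clause deriving $y_e$ is labelled $S_e$.

For $j=2,3$, let $c_j$ be the first clause used whose label has at least $j$ elements. A variable $p$ in the body of $c_j$ is a premise or was derived by an earlier clause, so $|N(p)|<j$ by Lemma 3. One such variable cannot supply the whole label. Hence $c_j$ has at least two body variables, and size at least three. The label of $c_3$ is $S_e$.

- If $c_2=c_3$, each body variable supplies at most one of the three elements of the label. The size of $c_3$ is then at least four.
- If $c_2\ne c_3$, then $c_2$ comes first, and its label is a two-element subset of $S_e$.

Let $\mathcal P$ be the family of the two-element sets that label some clause of $B$ of size at least three. Pick from each an element other than $w$, and let $C$ be the set of picked vertices. Thus $|C|\le|\mathcal P|$. If an edge $e$ does not meet $C$, then $S_e$ contains no member of $\mathcal P$, and the first case holds for $e$.

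Take the clause $c_3$ of every edge, and one clause of size at least three for every label in $\mathcal P$. These clauses have different labels, so they are different. Adding their sizes gives
$$\|B\|\ \ge\ 3|E|+\bigl|\{e\in E\mid e\cap C=\emptyset\}\bigr|+3|\mathcal P|\ \ge\ 3|E|+\mathrm{cost}(C).\qquad ∎$$

**Proof of Theorem 2.** Given a simple graph $G$ and an integer $k$, deciding whether some set of at most $k$ vertices meets all edges is NP-hard [Kar72]. Let $G$ have $n\ge1$ vertices. Attach two new leaves to each of them, obtaining $H=(V,E)$. The instance, computable in polynomial time, is
$$A=A_H,\qquad m=3|E|+2n+k.$$
The formula $A$ is definite Horn, single-head and acyclic, and its clauses have four literals. It is reduced because no body variable is a head. By Lemma 1 it is minimal.

Let $C$ be a vertex cover of $G$ with $|C|\le k$. In $H$, it misses only the two pendant edges at each of the other $n-|C|$ vertices of $G$. Therefore
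$$\mathrm{cost}(C)=3|C|+2(n-|C|)\le 2n+k.$$
Lemma 2 gives an encoding of size at most $m$ that is both single-head and acyclic.

Conversely, let $A$ have any encoding of size at most $m$. Lemma 4 gives $C\subseteq V$ with $\mathrm{cost}(C)\le 2n+k$. Let $C'$ be the set of vertices of $G$ in $C$, and $r$ the number of edges of $G$ that $C'$ misses. Each vertex of $G$ forms a star with its two leaves. The vertices and edges of this star contribute at least three to the cost if it meets $C$, and two otherwise. The edges of $G$ contribute $r$. Hence
$$2n+|C'|+r\ \le\ \mathrm{cost}(C)\ \le\ 2n+k.$$
Adding to $C'$ one endpoint of each missed edge gives a vertex cover of $G$ with at most $k$ vertices.

The first direction produces a single-head acyclic encoding, and the second assumes neither property. The same reduction therefore proves all the stated variants. ∎

**Proof of Corollary 3.** Hardness follows from Theorem 2. For membership, let $A$ be the given formula. If $m\ge\|A\|$, then $A$ itself is a solution. Otherwise, guess a single-head definite Horn formula of size at most $m$ that contains all variables of $A$, and test common equivalence in polynomial time by Corollary 1. ∎
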